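\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\hh}{\mathcal H}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Learning with SGD and Anchored Random Features\\
in Less than $n\sqrt n$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
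Stochastic gradient descent with $\sqrt n$ random features reaches the optimal
$1/\sqrt n$ excess risk of kernel least squares in time of order $n\sqrt n$.
We show that the exponent $3/2$ can be lowered without a curse of
dimensionality. We sharpen the risk bound of Carratino, Rudi and Rosasco so that
it depends on the variance of the features. We then use $N$ unlabeled points to
construct features for which the error term $1/M$ of $M$ random draws becomes
$1/(NM)$, up to a logarithm. With these features, a mini-batch step reduces to a
few rectangular matrix products. For Gaussian, Laplace, Mat\'ern and other radial
kernels in dimension $D\le n^{1/4}$, one pass over the data attains the optimal
rate in $O(Dn^{1.315})$ arithmetic operations. The cost of the fast rates also
decreases by a power of $n$.
\end{abstract}

\section{Introduction}

Once the best possible prediction error for a class of problems is known, the
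next question is how much computation it takes to reach it. For least squares
with a bounded kernel and a target in the corresponding Hilbert space, the
worst case error from $n$ examples is of order $1/\sqrt n$ \cite{CDV}.
Carratino, Rudi and Rosasco \cite{CRR} proved that one pass of mini-batch
stochastic gradient descent (SGD) on about $\sqrt n$ random features
\cite{RR07} attains this error, at a cost of about $n\sqrt n$ feature
evaluations. Preconditioned Nystr\"om solvers have the same cost \cite{FALKON}.

The two costs have a common origin. A linear model chosen without the labels
needs about $\sqrt n$ coordinates, and both methods compute every coordinate at
every example. To our knowledge, no method whose cost is polynomial in the input
dimension was known to reach the optimal worst case rate with an exponent below
$3/2$, even for the Gaussian kernel.

In this paper, we keep the iteration of \cite{CRR} and improve its guarantee.
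We prove a bound in which the number $M$ of features is measured against their
variance. Our main contribution is a representation of radial kernels, built
from $N$ unlabeled \emph{anchor} points, whose variance is of order $1/N$ up to
a logarithm. Thus $N=M\approx n^{1/4}$ suffices. The model still has about
$\sqrt n$ coordinates, but they are products of entries of much shorter vectors,
and SGD never has to write them down for an individual example. Any subcubic
matrix multiplication algorithm then gives an exponent below $3/2$.

Section~2 describes the algorithm and the new features. Section~3 states the
learning bounds, which are proved in the Appendix.

\medskip\noindent
\textbf{Notation}: We write $[T]=\{1,\dots,T\}$, $A_\la=A+\la I$, and
$\vee,\wedge$ for maximum and minimum. The semidefinite order on operators and
kernels is $\preceq$. Functions are measured in $L^2(X,\rho_X)$, which we assume
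separable, and operators in the operator norm. The symbol $\wt O$ hides powers of
$\log n$. Time counts exact real operations, with elementary functions and
scalar random draws at unit cost.

\section{Learning with Stochastic Gradients and Anchored Features}

We observe $n$ independent pairs $(x_i,y_i)$ with law $\rho$ on $X\times\R$ and
seek a function of small risk $\EE(f)=\int(f(x)-y)^2d\rho$. The marginal on $X$
is $\rho_X$, and $f_\rho(x)=\E[y\mid x]$. Given a map
$\psi:X\times\Omega\to\R^d$ and random draws $\omega_1,\dots,\omega_M$, let
\[
\phi_M(x)=\frac1{\sqrt M}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big)
\in\R^{dM}.
\]
The estimator is $\wh f_t=\scal{\wh w_t}{\phi_M(\cdot)}$, where $\wh w_1=0$ and
\begin{equation}\label{sgd}
\wh w_{t+1}=\wh w_t-\frac\gamma b\sum_{i=b(t-1)+1}^{bt}
\big(\scal{\wh w_t}{\phi_M(x_{j_i})}-y_{j_i}\big)\phi_M(x_{j_i}),
\qquad t\in[T].
\end{equation}
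The indices $J=(j_1,\dots,j_{bT})$ are independent and uniform on $[n]$. For
$d=1$, this is the estimator of \cite{CRR} with constant step-size.

\subsection{From Radial Kernels to Products, from Products to Anchored Features}
\label{sec:features}

Let $X\subseteq\R^D$. Our construction applies to kernels assembled from factors
of small rank.

\begin{definition}
A $q$-factor is a kernel $\sum_{c=1}^q p_c\cos\scal{\xi_c}{x-x'}$, where
$\xi_c\in\R^D$ and $(p_c)$ is a probability vector. A kernel is
$(\ell,q)$-factorable if it is a convex combination of products of $q$-factors,
with $\ell$ factors in total.
\end{definition}

The rank of such a kernel can be exponential in $\ell$. This allows it to
approximate any radial kernel of the form
\begin{equation}\label{radial}
k(x,x')=\int_{[0,\infty)} e^{-\theta\|x-x'\|^2/2}\,d\nu(\theta),
\qquad \nu\text{ a probability measure}.
\end{equation}

\begin{proposition}\label{pr:radial}
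Let $k$ be as in \eqref{radial}, and let $X$ have diameter at most $\tau>0$.
Let $\eps\in(0,1/2)$ and $\Theta>0$ satisfy $\nu((\Theta,\infty))\le\eps$, and put
$\Lambda=\log((2+\Theta\tau^2)D/\eps)$. There is an $(\ell,q)$-factorable kernel
$\bar k$ with
\[
\sup_{X\times X}|k-\bar k|\le5\eps,\qquad \ell=O(D\Lambda^3),\qquad q=O(\Lambda).
\]
\end{proposition}

The kernel $\bar k$ comes from one-dimensional quadrature rules that do not
depend on the data. We regard these rules as part of the description of $k$.

We now define the features, first for a single product $k=k_1\cdots k_\ell$.
Put $z(x,s)=(\cos\scal sx,\sin\scal sx)$. Each factor is
$k_j(x,x')=\scal{\varphi_j(x)}{\varphi_j(x')}$, where
$\varphi_j(x)=(\sqrt{p_c}\,z(x,\xi_c))_{c\le q}$ is a unit vector in $\R^{2q}$.
Draw anchors $\wt x_1,\dots,\wt x_N$ independently from $\rho_X$, and
independently of the training set. They can be inputs set aside from the sample.
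Starting from $u_0(x)=1$, define for $j\in[\ell]$
\begin{equation}\label{rec}
h_j(x)=u_{j-1}(x)\otimes\varphi_j(x),\quad
u_j(x)=U_j^\top h_j(x),\quad
e_j(x)=h_j(x)-U_ju_j(x).
\end{equation}
Here the columns of $U_j$ are an orthonormal basis of the span of
$h_j(\wt x_1),\dots,h_j(\wt x_N)$. Thus $u_j$ has at most $N$ coordinates, and the
residual $e_j$ has at most $2qN$.

Let $k_{>j}=k_{j+1}\cdots k_\ell$, with $k_{>\ell}=1$. By orthogonality,
\[
\scal{u_{j-1}(x)}{u_{j-1}(x')}\,k_j(x,x')
=\scal{u_j(x)}{u_j(x')}+\scal{e_j(x)}{e_j(x')}.
\]
Multiplying by $k_{>j}$ and summing over $j$ gives the exact identity
\begin{equation}\label{tele}
k(x,x')=\scal{u_\ell(x)}{u_\ell(x')}
+\sum_{j=1}^\ell\scal{e_j(x)}{e_j(x')}\,k_{>j}(x,x').
\end{equation}

We randomize only the kernels $k_{>j}$. For every $i>j$, draw a frequency of
$k_i$ according to its weights and give it a uniform random sign, all
independently. The sum $s_j$ of these vectors satisfies
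$\E\scal{z(x,s_j)}{z(x',s_j)}=k_{>j}(x,x')$. Let
$\omega=(s_1,\dots,s_\ell)$, using fresh randomness for each $j$.

\begin{definition}
The anchored feature map of $k=k_1\cdots k_\ell$ is
\[
\psi(x,\omega)=\big(u_\ell(x),\ e_1(x)\otimes z(x,s_1),\ \dots,\
e_\ell(x)\otimes z(x,s_\ell)\big).
\]
For a convex combination of products, we concatenate their maps, scaled by the
square roots of the weights. The products share the anchors and have independent
frequencies.
\end{definition}

By \eqref{tele}, for every choice of anchors,
\begin{equation}\label{unbiased}
\|\psi(x,\omega)\|=1,\qquad
\E_\omega\scal{\psi(x,\omega)}{\psi(x',\omega)}=k(x,x').
\end{equation}

\subsection{Computational complexity}\label{sec:cost}

Let $\beta\ge3$ be such that a matrix product whose three dimensions are
$N,N,N^2$, in any order, takes $O(N^\beta)$ operations. The schoolbook method has
$\beta=4$, and Strassen's algorithm \cite{Str} gives $\beta=1+\log_27$. The
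rectangular algorithm of Le Gall \cite{LG} allows $\beta=3.257$.

Take $M=N$ and group the coordinates of $\phi_M(x)$ by the index $j$. Group $j$
is $e_j(x)\otimes z_j(x)$, where $z_j(x)\in\R^{2M}$ stacks the $M$ scaled copies of
$z(x,s_j)$. The group containing $u_\ell$ has the same form, with a constant
vector in place of $z_j$. Storing the weights of group $j$ as a matrix $W_j$, we
have
\[
\scal w{\phi_M(x)}=\sum_j e_j(x)^\top W_j\,z_j(x).
\]
For a mini-batch, let $\mathbf H_j,\mathbf E_j,\mathbf Z_j$ be the matrices with
rows $h_j(x)^\top,e_j(x)^\top,z_j(x)^\top$. Iteration \eqref{sgd} is carried out
exactly by the following steps.
\begin{enumerate}
\item Multiply the $b\times D$ input matrix by the frequencies, and take sines
and cosines. This gives $\mathbf Z_j$ and the values of $\varphi_j$.
\item For successive $j$, form $\mathbf H_j$ entrywise. Then compute
$\mathbf H_jU_j$ and $\mathbf E_j=\mathbf H_j-(\mathbf H_jU_j)U_j^\top$.
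\item Obtain the predictions by adding, over $j$, the row sums of the entrywise
product of $\mathbf E_jW_j$ and $\mathbf Z_j$.
\item With $\mathbf R$ the diagonal matrix of prediction errors, subtract
$\frac\gamma b\,\mathbf E_j^\top(\mathbf R\mathbf Z_j)$ from $W_j$.
\end{enumerate}
When $D\le N$, each matrix product splits into $O(q\lceil b/N^2\rceil)$ products
of dimensions $N,N,N^2$. The entrywise work is $O(bqN)$ for each $j$. The time for
$T$ iterations is therefore
\begin{equation}\label{cost}
O\big(T\,\ell q\,\lceil b/N^2\rceil\,N^\beta\big).
\end{equation}
Computing the $U_j$ by Gram--Schmidt and drawing the frequencies takes
$O(\ell qN^3+\ell^2qND)$ operations. When $\ell=\wt O(D)$ and $D\le N$, this is at
most the bound for one iteration, up to logarithms.

\subsection{Related approaches}

Rudi and Rosasco \cite{RR17} showed that $\sqrt n\log n$ features suffice for
ridge regression, and \cite{CRR} obtained the corresponding result for SGD. Later
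work removes the logarithm for ridge regression \cite{LN}, treats general
spectral methods and features with several components \cite{NM}, and allows
rougher targets and heavy-tailed noise \cite{Wang}. In the worst case these
results still use at least $\sqrt n$ draws.

Leverage score sampling \cite{BLESS} and oblivious sketches \cite{Ahle} reduce the
number of coordinates to about the effective dimension, which can itself be of
order $\sqrt n$. Fastfood \cite{Fastfood} makes each coordinate cheaper. All these
methods spend at least one operation per example and coordinate. Fast summation
methods \cite{GS} avoid this, at a cost exponential in $D$.

Our construction combines several earlier ideas. The first term of \eqref{tele}
is the Nystr\"om approximation \cite{WS}, and we bound residuals by the argument
used for it in \cite{RCR}. The nested bases in \eqref{rec} are those of a tensor
train \cite{Ose}. Treating a low-rank part exactly and sampling the rest is the
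principle of Hutch++ \cite{Hutch}. Splitting products in two to exploit fast
matrix multiplication appears in multipoint evaluation \cite{NZ} and in learning
sparse parities \cite{Val}. Approximation by short sums of Gaussians is classical,
see \cite{BM}. The step we add is to use \eqref{tele} as an unbiased random
feature representation, in which the gains from anchors and from random draws
multiply.

\section{Main Results}

We begin with the worst case and then turn to faster rates. In the theorems,
$\lesssim$ hides constants depending only on the numbers $\kappa,R,B$ introduced
below. In particular, they do not depend on $D,d,\ell,q,N$ or $M$.

\subsection{Worst case results}

The first assumption covers both ordinary and anchored features.

\begin{ass}\label{as:rf}
The map $\psi$ is measurable, and $\|\psi(x,\omega)\|\le\kappa$ for some
$\kappa\ge1$. The draws $\omega_1,\dots,\omega_M$ are i.i.d.\ and independent of the
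data, and $k(x,x')=\E_\omega\scal{\psi(x,\omega)}{\psi(x',\omega)}$.
\end{ass}

By \eqref{unbiased}, anchored features satisfy it with $\kappa=1$, conditionally
on the anchors. Let $L_\omega$ be the integral operator on $L^2(X,\rho_X)$ with
kernel $\scal{\psi(x,\omega)}{\psi(x',\omega)}$, and set
\[
L=\E_\omega L_\omega,\qquad V=\E_\omega(L_\omega-L)^2.
\]
Since $L_\omega^2\preceq\kappa^2L_\omega$, we always have $V\preceq\kappa^2L$.

Let $\hh$ be the reproducing kernel Hilbert space of $k$. Denote by $f_\hh$ the
projection of $f_\rho$ onto the closure of $\hh$ in $L^2(X,\rho_X)$, which is the
closure of the range of $L$.

\begin{ass}\label{as:fh}
There is $g$ with $\|g\|\le R$ and $\|f_\hh-L^{1/2}g\|\le R/\sqrt n$.
\end{ass}

This holds whenever the risk has a minimizer in $\hh$ of norm at most $R$, as
assumed in \cite{CRR}. The slack lets us pass from $k$ to $\bar k$. Our condition on
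the outputs is equivalent to the one in \cite{CRR}.

\begin{ass}\label{as:y}
For some $B\ge1$ and all integers $l\ge1$, $\E[y^{2l}\mid x]\le l!\,B^l$ almost
surely.
\end{ass}

Throughout, $n\ge2$ and the parameters satisfy
\begin{equation}\label{steps}
\gamma\kappa^2\le1\wedge\frac b{8(1+\log T)},\qquad
n\ge70(1+\kappa^2\gamma T)\log n.
\end{equation}

\begin{theorem}\label{th:worst}
Suppose Assumptions~\ref{as:rf}--\ref{as:y} and \eqref{steps} hold. Let
$V\preceq vL$, $t\in[T]$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] For every $M\ge1$,
\[
\E\big[\EE(\wh f_{t+1})\big]-\EE(f_\hh)\lesssim
\frac\gamma b+\frac{\gamma t}n+\frac vM+\frac1{\gamma t}.
\]
\item[(ii)] If $M\ge70(1+v\gamma T)\log\frac n\delta$ and
$n\ge70(1+\kappa^2\gamma T)\log\frac n\delta$, then with probability at least
$1-\delta$,
\[
\E_J\big[\EE(\wh f_{t+1})\big]-\EE(f_\hh)\lesssim
\frac\gamma b+\frac{\gamma t\log\frac2\delta}n+\frac1{\gamma t}.
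\]
\item[(iii)] For the anchored features of an $(\ell,q)$-factorable kernel, one can
take $v=\frac{20}N\log\frac{8\ell N^2}\delta$ with probability at least $1-\delta$
over the anchors. Averaging also over the anchors,
\begin{equation}\label{main}
\E\big[\EE(\wh f_{t+1})\big]-\EE(f_\hh)\lesssim
\frac\gamma b+\frac{\gamma t}n+\frac{\log(2\ell N)}{NM}+\frac1{\gamma t}.
\end{equation}
\end{enumerate}
\end{theorem}

With $d=1$ and $v=\kappa^2$, part (ii) recovers Theorem~1 of \cite{CRR}, up to
constants and the logarithm in the condition on $M$. That theorem requires
$M\gtrsim\gamma T$. Part (iii) replaces this by $NM\gtrsim\gamma T$, again up to
logarithms.

To state the consequence for running time, we use the following setting.

\begin{ass}\label{as:rad}
The kernel has the form \eqref{radial}, with $\nu$ not concentrated at zero. For
some constants $c_0,c_1,c_2>0$, we have $\nu((\Theta,\infty))\le c_0\Theta^{-c_1}$ for
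all $\Theta\ge1$, and $X\subset\R^D$ has diameter at most $n^{c_2}$.
\end{ass}

Gaussian, Laplace, Mat\'ern and inverse multiquadric kernels are included. Under
this assumption, we run \eqref{sgd} with the anchored features of the kernel
$\bar k$ from Proposition~\ref{pr:radial}, with $\eps=1/(5n)$. The other assumptions
and $f_\hh$ still refer to $k$. In the corollaries, constants may also depend on
$c_0,c_1,c_2$, and $n$ is larger than a constant.

\begin{corollary}\label{c1}
Suppose Assumptions~\ref{as:fh}--\ref{as:rad} hold and $D\le n^{1/4}$. Choose
\[
\gamma=1,\qquad b=T=\lceil\sqrt n\rceil\ \text{ (one pass)},\qquad
N=M=\big\lceil n^{1/4}\sqrt{\log n}\big\rceil.
\]
Then
\[
\E\big[\EE(\wh f_{T+1})\big]-\EE(f_\hh)\lesssim\frac1{\sqrt n}.
\]
The total time, including the construction of the features, is
$\wt O(D\,n^{(2+\beta)/4})$. For $\beta=3.257$, this is $O(D\,n^{1.315})$.
\end{corollary}

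For the same rate, \cite{CRR} and FALKON \cite{FALKON} take $\wt O(Dn^{3/2})$ time
when the cost of an inner product is counted. For $D\le n^{0.18}$, our total time
is asymptotically smaller than the number of entries of their $n\times\sqrt n$
matrices, however cheaply those entries are computed. Strassen's algorithm
already gives the exponent $1.452$. If the matrix multiplication exponent is
$2$, ours approaches $5/4$. With schoolbook multiplication it stays at $3/2$.

\begin{remark}[The size of the model]
The model has $O(\ell qNM)=\wt O(D\sqrt n)$ weights, and the power of $n$ cannot be
reduced. Take the Gaussian kernel of unit bandwidth and let $\rho_X$ be uniform on
$2m$ collinear points with spacing $3$. The Gram matrix is at least $I/2$, so
$L\succeq I/(4m)$. An orthonormal basis of $L^2(X,\rho_X)$, scaled by $(4m)^{-1/2}$,
therefore lies in the unit ball of $\hh$. Its average squared distance from any
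$m$-dimensional space is at least $1/(8m)$. Hence any such space chosen without
the labels has error at least $1/(8m)$ on some target. The term $1/(NM)$ in
\eqref{main} is thus sharp up to the factor $\ell q$ and logarithms.
\end{remark}

\begin{remark}[Shallow networks]
Let $X$ be the unit sphere, $s$ a standard Gaussian vector, and $\sigma$ a
nonconstant Lipschitz activation, such as the ReLU. The Hermite expansion gives
\[
k_\sigma(x,x')=\E\,\sigma(\scal sx)\sigma(\scal s{x'})
=\sum_{j\ge0}a_j\scal x{x'}^j,\qquad a_j\ge0,\quad\sum_j(1+j)a_j<\infty.
\]
Expanding $e^{j\scal x{x'}}$ and using Stirling's bound yields
$\scal x{x'}^j\preceq e\sqrt{j\vee1}\,e^{-j\|x-x'\|^2/2}$. So $k_\sigma\preceq Ck$ for
a kernel $k$ satisfying Assumption~\ref{as:rad}, with constants depending only on
$\sigma$. Corollary~\ref{c1} therefore also applies when $f_\rho$ belongs to the
reproducing kernel Hilbert space of $k_\sigma$.
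\end{remark}

\subsection{Refined analysis and fast rates}

Let $\NN(\la)=\Tr(LL_\la^{-1})$ be the effective dimension. Smoother targets are
described by the following strengthening of Assumption~\ref{as:fh}.

\begin{ass}\label{as:src}
For some $r\in[1/2,1]$, there is $g$ with $\|g\|\le R$ and
$\|f_\hh-L^rg\|\le R/\sqrt n$.
\end{ass}

This is the range of $r$ treated in the proofs of \cite{CRR}. The anchors become
more effective as $r$ grows.

\begin{theorem}\label{th:fast}
Use the anchored features of an $(\ell,q)$-factorable kernel. Under
Assumptions~\ref{as:y} and \ref{as:src} and condition \eqref{steps}, for all
$N,M\ge1$ and $t\in[T]$,
\[
\E\big[\EE(\wh f_{t+1})\big]-\EE(f_\hh)\lesssim
\frac\gamma b+\frac{1+\NN(\frac1{\gamma t})}n
+\frac1M\left(\frac{\log(2\ell N)}N\right)^{2r}
+\left(\frac1{\gamma t}\right)^{2r}.
\]
\end{theorem}

Up to logarithms, the third term is the error bound for uniform Nystr\"om sampling
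with $N$ points \cite{RCR}, divided by $M$.

\begin{corollary}\label{c2}
Suppose Assumptions~\ref{as:y}--\ref{as:src} hold and
$\NN(\la)\le Q^2\la^{-\alpha}$, with $\alpha\in[0,1]$ and $2r+\alpha>1$. Choose
\[
\gamma=1,\qquad T=\big\lceil n^{\frac1{2r+\alpha}}\big\rceil,\qquad
b=\lceil T^{2r}\rceil,\qquad
N=M=\big\lceil(T\log n)^{\frac{2r}{2r+1}}\big\rceil.
\]
Then, with constants depending also on $Q,r,\alpha$,
\[
\E\big[\EE(\wh f_{T+1})\big]-\EE(f_\hh)\lesssim n^{-\frac{2r}{2r+\alpha}}.
\]
If $D\le N$, the total time is $\wt O(D\,bT\,N^{\beta-2})$. For $\beta=3.257$, this is
$O(D\,bT\cdot T^{0.84})$.
\end{corollary}

With the same $\gamma,b,T$, Corollary~2 of \cite{CRR} takes time
$\wt O(D\,bT\cdot T^{1+\alpha(2r-1)})$. We therefore gain a power of $n$ for every
admissible $(r,\alpha)$. When $\alpha$ is close to one, we also improve on the
$\wt O(Dn\,T^\alpha)$ cost of the kernel evaluations in leverage score solvers
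\cite{BLESS}. For small $\alpha$, those solvers remain faster.

The expectation bounds above are instances of one statement, valid for any
bounded features.

\begin{theorem}\label{th:root}
Suppose Assumptions~\ref{as:rf}, \ref{as:y} and \ref{as:src} and condition
\eqref{steps} hold. If $V\preceq v_rL^{2-2r}$, with $L^0=I$, then for all $M\ge1$ and
$t\in[T]$,
\[
\E\big[\EE(\wh f_{t+1})\big]-\EE(f_\hh)\lesssim
\frac\gamma b+\frac{1+\NN(\frac1{\gamma t})}n+\frac{v_r}M
+\left(\frac1{\gamma t}\right)^{2r}.
\]
\end{theorem}

\subsection{Sketch of the Proof}

As in \cite{LR,CRR}, we compare SGD with batch gradient descent, and the latter
with a population ridge solution (Lemmas~\ref{lm:sgd} and \ref{lm:gd}). A resolvent
identity bounds the error of the ridge solution in terms of $V/M$
(Lemma~\ref{lm:bias}).

The main step is Lemma~\ref{lm:anchor}. Each residual $e_j$ is the image, under a
contraction, of a fixed unit feature vector, and it vanishes at the anchors. Its
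second moment matrix therefore has norm at most about $1/N$. Multiplying $e_j$ by
a sine and a cosine does not increase this norm. Thus $L_\omega$ is a deterministic
operator plus independent positive operators, each of norm at most about $1/N$.
This gives $V\preceq L/N$, up to a logarithm.

\section{Conclusions}

For radial kernels, one pass of SGD attains the optimal worst case rate in
$O(Dn^{1.315})$ operations when $D\le n^{1/4}$. The gain comes from a random feature
representation that has small variance and is suited to matrix multiplication.

The risk bounds in terms of $V$ hold for all bounded features, but the speed-up
uses the product structure of the kernel. It is an asymptotic statement in exact
arithmetic, and we have not tested it numerically. Two questions remain open:
(a) whether anchors chosen by leverage scores give a cost per example sublinear
in the effective dimension for every $\alpha$, and (b) whether the exponent $3/2$
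can be lowered without fast matrix multiplication.

\appendix
\section{Appendix}

\subsection{Preliminary definitions}

Let $Sw=\scal w{\phi_M(\cdot)}\in L^2(X,\rho_X)$ and
$\wh Sw=n^{-1/2}(\scal w{\phi_M(x_i)})_{i\le n}$. Put $\wh y=n^{-1/2}(y_i)_{i\le n}$ and
\[
C=S^*S,\qquad\wh C=\wh S^*\wh S,\qquad
L_M=SS^*=\frac1M\sum_{i=1}^ML_{\omega_i},\qquad
\NN_M(\la)=\Tr(CC_\la^{-1}).
\]
The three operators have trace at most $\kappa^2$, and
$\NN_M(\la)=\Tr(L_ML_{M,\la}^{-1})$.

Since $f_\rho-f_\hh$ lies in the null space of $L$,
\[
\E\|S^*(f_\rho-f_\hh)\|^2=\scal{f_\rho-f_\hh}{L(f_\rho-f_\hh)}=0.
\]
Hence, almost surely,
\begin{equation}\label{orth}
S^*f_\rho=S^*f_\hh,\qquad
\EE(Sw)-\EE(f_\hh)=\|Sw-f_\hh\|^2\quad\text{for all }w.
\end{equation}
Write $f_0=L^rg$. As $r\ge1/2$, we have $\|f_0\|_\hh\le\kappa^{2r-1}R$, so
$|f_0|\le\kappa^{2r}R$ almost everywhere.

We use three standard results.
\begin{itemize}
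\item \emph{L\"owner--Heinz inequality.} If $0\preceq A\preceq A'$ and $p\in[0,1]$,
then $A^p\preceq(A')^p$. Consequently $\|A^p-(A')^p\|\le\|A-A'\|^p$ for any positive
$A,A'$ and $p\in(0,1]$.
\item \emph{Matrix Bernstein inequality} \cite[Theorem~7.7.1]{Tropp}. Let $X_i$ be
independent centered symmetric matrices with $X_i\preceq I$ and
$\sum_i\E X_i^2\preceq W$. For $u\ge\|W\|^{1/2}+1/3$,
\[
\mathbb P\Big(\la_{\max}\Big(\sum_iX_i\Big)\ge u\Big)
\le4\frac{\Tr W}{\|W\|}\exp\Big(-\frac{u^2/2}{\|W\|+u/3}\Big).
\]
\item \emph{Vector Bernstein inequality} \cite{PS}. Let $\zeta_i$ be i.i.d.\ centered
vectors in a Hilbert space with $\E\|\zeta_i\|^l\le\frac12l!K^l$ for all $l\ge2$. If
$n\ge\log\frac2\delta$, then
$\|\frac1n\sum_{i\le n}\zeta_i\|\le4K(\frac1n\log\frac2\delta)^{1/2}$ with probability
at least $1-\delta$.
\end{itemize}

\subsection{Error decomposition}

Fix $t\in[T]$ and let $\la=1/(\gamma t)$. By \eqref{steps}, $\kappa^2/\la\le n$. Define
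\[
\bar w_t=\E_J\wh w_t,\qquad
w_\la=C_\la^{-1}S^*f_\hh=S^*L_{M,\la}^{-1}f_\hh.
\]
The sequence $\bar w_t$ is batch gradient descent:
$\bar w_{t+1}=\bar w_t-\gamma\wh S^*(\wh S\bar w_t-\wh y)$. By \eqref{orth},
\begin{equation}\label{dec}
\E_J\big[\EE(\wh f_{t+1})\big]-\EE(f_\hh)
=\E_J\|S(\wh w_{t+1}-\bar w_{t+1})\|^2+\|S\bar w_{t+1}-f_\hh\|^2.
\end{equation}
We control the second term through
\[
a=\|Sw_\la-f_\hh\|=\la\|L_{M,\la}^{-1}f_\hh\|,\qquad
\zeta=C_\la^{-1/2}\big(\wh S^*\wh y-\wh Cw_\la-\la w_\la\big).
\]
Note that $S^*f_\rho-Cw_\la=\la w_\la$. So, given the features, $\zeta$ is the centered
average of the i.i.d.\ vectors
\begin{equation}\label{summand}
\big(y_i-\scal{w_\la}{\phi_M(x_i)}\big)\,C_\la^{-1/2}\phi_M(x_i),\qquad i\in[n].
\end{equation}

\subsection{Lemmas}

The first lemma will be applied to the anchors, to the data and to the random
features.

\begin{lemma}\label{lm:conc}
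Let $A_1,\dots,A_m$ be i.i.d.\ positive operators on a separable Hilbert space,
with mean $A$ and average $\wh A$. Suppose $\Tr A_i\le\kappa^2$ and
$\E(A_i-A)^2\preceq vA$; the second condition always holds with $v=\kappa^2$. For any
$\la>0$, we have $A_\la\preceq2\wh A_\la$ except with probability at most
\[
4\Big(1+\frac{\kappa^4}{\la^2}\Big)\exp\Big(-\frac m{10(1+v/\la)}\Big).
\]
\end{lemma}

\begin{proof}
Put $K=1+v/\la$. We may assume $m\ge10K$, since otherwise the bound exceeds one.
The operators $X_i=A_\la^{-1/2}(A-A_i)A_\la^{-1/2}$ are centered and satisfy
\[
X_i\preceq I,\qquad
\E X_i^2\preceq\frac v\la A_\la^{-1/2}AA_\la^{-1/2}\preceq\frac v\la I,\qquad
\Tr\E X_i^2\le\frac{\kappa^4}{\la^2}.
\]
In finite dimension, append a zero row and column to each $X_i$. Apply the matrix
Bernstein inequality with $W=(m\E X_1^2)\oplus(mK)$ and $u=m/2$. Here $\|W\|=mK$,
$\Tr W/\|W\|\le1+\kappa^4/\la^2$ and $u\ge\sqrt{mK}+1/3$. Also
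$\frac{m^2/8}{mK+m/6}\ge\frac m{10K}$. Outside an event of the stated probability,
we get $A-\wh A\preceq A_\la/2$, which is the claim.

In infinite dimension, apply this argument to $PX_iP$, for finite-rank
projections $P$ increasing to the identity. The same estimates hold because
$(PX_iP)^2\preceq PX_i^2P$, and the events
$\{\la_{\max}(\sum_iPX_iP)>m/2\}$ increase to
$\{\la_{\max}(\sum_iX_i)>m/2\}$.
\end{proof}

The next lemma is the source of the improvement.

\begin{lemma}\label{lm:anchor}
For the anchored features of an $(\ell,q)$-factorable kernel, there is
$\mu\in[0,1]$, depending on the anchors, such that
\[
V\preceq\mu^{2r}L^{2-2r}\qquad\text{for all }r\in[1/2,1].
\]
For $\delta\in(0,1]$, we have $\mu\le\frac{20}N\log\frac{8\ell N^2}\delta$ with
probability at least $1-\delta$. In particular,
$\E\mu^{2r}\lesssim(\log(2\ell N)/N)^{2r}$.
\end{lemma}

\begin{proof}
Consider first a single product. Let $L_0$ be the integral operator with kernel
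$\scal{u_\ell(x)}{u_\ell(x')}$, and put $\Delta=L-L_0$. By \eqref{tele},
$0\preceq\Delta\preceq L$. Define
\[
\mu=\|\Delta\|\vee\max_{j\le\ell}\Big\|\int e_j(x)e_j(x)^\top d\rho_X(x)\Big\|\le1.
\]

\emph{Variance.} We have $L_\omega=L_0+\sum_jK_j$, where $K_j$ is the integral
operator of the feature map $e_j(\cdot)\otimes z(\cdot,s_j)$. Given the anchors, the
$K_j$ are independent and positive, and $\sum_j\E K_j=\Delta$. For any $w,w'$,
Cauchy--Schwarz gives
\begin{align*}
&\int\big(\scal w{e_j(x)}\cos\scal{s_j}x+\scal{w'}{e_j(x)}\sin\scal{s_j}x\big)^2d\rho_X\\
&\qquad\le\int\big(\scal w{e_j(x)}^2+\scal{w'}{e_j(x)}^2\big)d\rho_X
\le\mu(\|w\|^2+\|w'\|^2).
\end{align*}
Thus $\|K_j\|\le\mu$, and by independence
\begin{equation}\label{varD}
V=\sum_j\E(K_j-\E K_j)^2\preceq\sum_j\E K_j^2\preceq\mu\sum_j\E K_j=\mu\Delta.
\end{equation}

For a convex combination with weights $\pi_i$, let $\mu$ be the largest of the
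values for the individual products, and let $\Delta=\sum_i\pi_i\Delta^{(i)}$. Then
$V=\sum_i\pi_i^2V^{(i)}$. So \eqref{varD}, $0\preceq\Delta\preceq L$ and
$\|\Delta\|\le\mu$ still hold. In either case, the L\"owner--Heinz inequality gives
\[
V\preceq\mu\Delta\preceq\mu^{2r}\Delta^{2-2r}\preceq\mu^{2r}L^{2-2r}.
\]

\emph{Size of $\mu$.} Put $\mu_0=\frac{20}N\log\frac{8\ell N^2}\delta\ge\frac1N$. We may
assume $\mu_0\le1$. For each product and each $j$, let
$\Phi_j=\varphi_1\otimes\cdots\otimes\varphi_j$. This unit vector does not depend on
the anchors. Let
\[
\Sigma_j=\int\Phi_j\Phi_j^\top d\rho_X,\qquad
\wt\Sigma_j=\frac1N\sum_{i=1}^N\Phi_j(\wt x_i)\Phi_j(\wt x_i)^\top.
\]
By Lemma~\ref{lm:conc} with $v=\kappa=1$, all $\ell$ inequalities
$\Sigma_j\preceq2\wt\Sigma_j+\mu_0I$ hold except with probability at most
$8\ell N^2e^{-N\mu_0/20}=\delta$. When they hold, every matrix $F$, even one
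depending on the anchors, satisfies
\begin{equation}\label{kill}
\|F\|\le1\ \text{ and }\ F\Phi_j(\wt x_i)=0\text{ for all }i
\quad\Longrightarrow\quad F\Sigma_jF^\top\preceq\mu_0I.
\end{equation}

Define matrices with orthonormal columns by $O_0=1$ and
$O_j=(O_{j-1}\otimes I)U_j$. Induction in \eqref{rec} gives $u_j=O_j^\top\Phi_j$ and
\[
e_j=F_j\Phi_j,\qquad F_j=(I-U_jU_j^\top)(O_{j-1}\otimes I)^\top.
\]
We have $\|F_j\|\le1$, and $e_j$ vanishes at the anchors by the choice of $U_j$.
Hence \eqref{kill} gives $\|\int e_je_j^\top d\rho_X\|\le\mu_0$.

Finally, the operator $\Delta$ of a product has the feature map
$(I-O_\ell O_\ell^\top)\Phi_\ell$. By \eqref{tele}, its squared norm at $x$ is
$\sum_j\|e_j(x)\|^2$, which vanishes at the anchors. So \eqref{kill} also gives
$\|\Delta\|\le\mu_0$, and $\mu\le\mu_0$. The moment bound follows by taking
$\delta=N^{-2}$ and using $\mu\le1$ and $2r\le2$.
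\end{proof}

We next bound the two terms of \eqref{dec}. The first estimate follows the
martingale approach of \cite{LR}.

\begin{lemma}\label{lm:sgd}
Under \eqref{steps}, for any data and features,
\[
\E_J\|\wh C_\la^{1/2}(\wh w_{t+1}-\bar w_{t+1})\|^2
\le\frac{32\gamma\kappa^2}b\|\wh y\|^2.
\]
\end{lemma}

\begin{proof}
Call the left side $D_t$, recalling that $\la=1/(\gamma t)$, and set $D_0=0$. Write
$\phi_i=\phi_M(x_i)$ and $r_i(w)=\scal w{\phi_i}-y_i$. We have
\[
\wh w_{s+1}-\bar w_{s+1}=(I-\gamma\wh C)(\wh w_s-\bar w_s)-\gamma\eta_s,
\]
where $\eta_s$ is the mini-batch gradient at $\wh w_s$ minus the full gradient there.
The $\eta_s$ are martingale differences, and
$\E_J\eta_s\eta_s^\top\preceq\frac1{bn}\sum_i\E_J[r_i(\wh w_s)^2]\phi_i\phi_i^\top$.
With $G_s=\wh C_\la(I-\gamma\wh C)^{2(t-s)}$, it follows that
\begin{equation}\label{Dt}
D_t\le\frac{\gamma^2}{bn}\sum_{s=1}^t\sum_{i=1}^n
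\E_J[r_i(\wh w_s)^2]\,\scal{\phi_i}{G_s\phi_i}.
\end{equation}
Since $0\preceq\gamma\wh C\preceq I$,
\[
\gamma\sum_{s\le t}G_s\preceq2I,\qquad
\gamma\|G_s\|\le\frac1{2(t-s)+1}+\frac1t\le\frac2{t-s+1}.
\]

Next, $\wh S\bar w_s-\wh y=-(I-\gamma\wh S\wh S^*)^{s-1}\wh y$. The weighted AM--GM
inequality gives $0\le x^{s-1}-x^t\le(t-s+1)/t$ on $[0,1]$. Therefore
\[
\|\wh S\bar w_{t+1}-\wh y\|\le\|\wh y\|,\qquad
\|\wh S(\bar w_s-\bar w_{t+1})\|\le\frac{t-s+1}t\|\wh y\|.
\]
Insert in \eqref{Dt} the bound
\[
r_i(\wh w_s)^2\le4r_i(\bar w_{t+1})^2+4\scal{\bar w_s-\bar w_{t+1}}{\phi_i}^2
+2\scal{\wh w_s-\bar w_s}{\phi_i}^2.
\]
Use the estimate on $\sum_sG_s$ for the first term, and the one on $\|G_s\|$ for the
other two. As $\E_J\|\wh S(\wh w_s-\bar w_s)\|^2\le D_{s-1}$, we obtain
\[
D_t\le\frac{\gamma\kappa^2}b\Big(8\|\wh y\|^2+8\|\wh y\|^2
+4(1+\log t)\max_{s<t}D_s\Big)
\le\frac{16\gamma\kappa^2}b\|\wh y\|^2+\frac12\max_{s<t}D_s.
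\]
Induction on $t$ finishes the proof.
\end{proof}

\begin{lemma}\label{lm:gd}
If $C_\la\preceq2\wh C_\la$, then $\|S\bar w_{t+1}-f_\hh\|\le4\|\zeta\|+5a$. In all
cases, $\|\bar w_{t+1}\|^2\le\|\wh y\|^2/\la$.
\end{lemma}

\begin{proof}
Let $\Gamma(x)=\gamma\sum_{s=0}^{t-1}(1-\gamma x)^s$ and
$P(x)=1-x\Gamma(x)=(1-\gamma x)^t$. On $[0,1/\gamma]$ both are nonnegative, and
\[
x\Gamma(x)\le1,\qquad\la\Gamma(x)\le1,\qquad
(x+\la)P(x)\le(x+\la)e^{-x/\la}\le\la.
\]
Since $\bar w_{t+1}=\Gamma(\wh C)\wh S^*\wh y$ and $x\Gamma(x)^2\le1/\la$, the last claim
follows. Moreover,
\[
\bar w_{t+1}-w_\la=\Gamma(\wh C)C_\la^{1/2}\zeta+(\la\Gamma-P)(\wh C)\,w_\la.
\]
If $C_\la\preceq2\wh C_\la$, every polynomial $F$ satisfies
$\|C_\la^{1/2}F(\wh C)C_\la^{1/2}\|\le2\sup_{[0,1/\gamma]}(x+\la)|F(x)|$. Hence
\[
\|S(\bar w_{t+1}-w_\la)\|\le4\|\zeta\|+4\la\|C_\la^{-1/2}w_\la\|\le4\|\zeta\|+4a,
\]
where we used $\|C_\la^{-1/2}S^*\|\le1$. Adding $\|Sw_\la-f_\hh\|=a$ gives the result.
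\end{proof}

The last two lemmas control the effect of sampling the features.

\begin{lemma}\label{lm:bias}
Under the assumptions of Theorem~\ref{th:root},
$\E a^2\le3R^2(1/n+\la^{2r}+v_r/M)$.
\end{lemma}

\begin{proof}
Let $g_\la=L_\la^{-1}f_0$. Then
\[
\la L_{M,\la}^{-1}f_0=\la g_\la+\la L_{M,\la}^{-1}(L-L_M)g_\la.
\]
Since $\|\la L_{M,\la}^{-1}\|\le1$ and $\la\|g_\la\|\le R\la^r$, we get
$a\le R/\sqrt n+R\la^r+\|(L-L_M)g_\la\|$. By independence,
\[
\E\|(L-L_M)g_\la\|^2=\frac{\scal{g_\la}{Vg_\la}}M
\le\frac{v_r}M\|LL_\la^{-1}g\|^2\le\frac{v_rR^2}M.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:dim}
We have $\E\NN_M(\la)\le\NN(\la)$. Moreover, if $\bar L\succeq0$,
$\Tr\bar L=\Tr L$ and $\|\bar L-L\|\le\la$, then
$\Tr(\bar L\bar L_\la^{-1})\le3\NN(\la)$.
\end{lemma}

\begin{proof}
Let $A$ be positive and trace class, and put $H=A-L$. Two applications of the
resolvent identity give
\[
AA_\la^{-1}-LL_\la^{-1}=\la L_\la^{-1}HL_\la^{-1}
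-\la L_\la^{-1}HA_\la^{-1}HL_\la^{-1}.
\]
Thus $\Tr(AA_\la^{-1})\le\NN(\la)+\la\Tr(L_\la^{-2}H)$. For $A=L_M$, the last term
has mean zero. For $A=\bar L$, we have $\Tr H=0$, so it equals
$-\la^{-1}\Tr((I-\la^2L_\la^{-2})H)$. This is at most $2\NN(\la)$, because
$0\preceq I-\la^2L_\la^{-2}\preceq2LL_\la^{-1}$.
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[\bf Proof of Theorem~\ref{th:root}]
Condition on the features, and let $\mathcal A$ be the event
$C_\la\preceq2\wh C_\la$. It depends on the inputs but not on the outputs. By
Lemma~\ref{lm:conc} and \eqref{steps}, its complement has probability at most
$8n^2\cdot n^{-7}\le n^{-2}$. On $\mathcal A$, equation \eqref{dec} and
Lemmas~\ref{lm:sgd} and \ref{lm:gd} give
\begin{equation}\label{good}
\E_J\big[\EE(\wh f_{t+1})\big]-\EE(f_\hh)
\le\frac{64\gamma\kappa^2}b\|\wh y\|^2+(4\|\zeta\|+5a)^2.
\end{equation}

The same lemmas always give $\E_J\|\wh w_{t+1}\|^2\le5\|\wh y\|^2/\la$. So the left
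side of \eqref{good} never exceeds $10n\|\wh y\|^2+2\|f_\hh\|^2$. Since
$\E[\|\wh y\|^2\mid x_1,\dots,x_n]\le B$ and $\|f_\hh\|^2\le B$, the complement of
$\mathcal A$ contributes $O(B/n)$ to the expectation.

In \eqref{summand}, split the residual into $y-f_0(x)$ and $(f_0-Sw_\la)(x)$. The
first part has bounded conditional second moment. Also,
$\|C_\la^{-1/2}\phi_M(x)\|^2$ has mean $\NN_M(\la)$ and is at most
$\kappa^2/\la\le n$. Therefore, given the features,
\[
\E\|\zeta\|^2\lesssim\frac{\NN_M(\la)}n+\|f_0-Sw_\la\|^2
\lesssim\frac{1+\NN_M(\la)}n+a^2.
\]
Insert this in \eqref{good}, average over the features, and apply
Lemmas~\ref{lm:bias} and \ref{lm:dim}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:fast}]
By \eqref{unbiased}, $L$ and $f_\hh$ do not depend on the anchors. Given the
anchors, apply Theorem~\ref{th:root} with $v_r=\mu^{2r}$ from
Lemma~\ref{lm:anchor}. Then use the moment bound of that lemma.
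\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:worst}]
Part (i) is Theorem~\ref{th:root} with $r=1/2$, since
$\NN(\la)\le\kappa^2/\la$ and $1/n\le\gamma t/n+1/(\gamma t)$. Part (iii) follows
from (i) and Lemma~\ref{lm:anchor}.

For (ii), apply Lemma~\ref{lm:conc} to the $L_{\omega_i}$, and then, given the
features, to the data. Each of the events $L_\la\preceq2L_{M,\la}$ and $\mathcal A$
fails with probability at most $8n^2(\delta/n)^7\le\delta/4$. On the first event,
\[
\|w_\la\|^2\vee\frac{a^2}\la\le\scal{f_\hh}{L_{M,\la}^{-1}f_\hh}
\le2\|L_\la^{-1/2}f_\hh\|^2\le2\Big(R+\frac R{\sqrt{n\la}}\Big)^2\le8R^2.
\]
The vectors \eqref{summand} then have norm at most
$(|y_i|+3\kappa R)\kappa/\sqrt\la$. By Assumption~\ref{as:y}, the vector Bernstein
inequality applies to their centered versions with $K\lesssim\la^{-1/2}$. It also
applies to $y_i^2-\E y_i^2$ with $K\lesssim1$. Outside a further event of
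probability $\delta/2$, we obtain
\[
\|\zeta\|^2\lesssim\frac{\log(2/\delta)}{n\la},\qquad\|\wh y\|^2\lesssim1.
\]
Substituting in \eqref{good} proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pr:radial}]
\emph{Reduction to a few Gaussians.} Move the mass that $\nu$ gives to
$(\Theta,\infty)$ and to $[0,\eps/\tau^2]$ to the point $0$. This changes $k$ by at
most $2\eps$ on $X\times X$. The remaining range is covered by $O(\Lambda)$ disjoint
intervals $(\theta_0,2\theta_0]$. On each of them, replace the remaining measure by
its Gauss quadrature rule with at most $p$ nodes. The rule has positive weights
and the same moments up to order $2p-1$. Its nodes lie in
$[\theta_0,2\theta_0\wedge\Theta]$.

For every $c\ge0$, the function $\theta\mapsto e^{-c\theta}$ is bounded by one on the
complex disc with center and radius $3\theta_0/2$. By Cauchy's estimates, its
Taylor polynomial of degree $2p-1$ has error at most
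$\sum_{j\ge2p}3^{-j}=\frac32\,9^{-p}$ on $[\theta_0,2\theta_0]$. The total quadrature
error is thus at most $3\cdot9^{-p}$, which is below $\eps$ for some $p=O(\Lambda)$.
We are left with a convex combination of $O(\Lambda^2)$ Gaussian kernels, with
parameters $\theta\le\Theta$.

\emph{Factoring one Gaussian.} Such a kernel is a product, over the $D$
coordinates, of terms $e^{-u^2/2}$. Here $u$ is $\sqrt\theta$ times a coordinate of
$x-x'$, so $u^2\le\Theta\tau^2$. Put
\[
\eta=\frac\eps D,\quad
m=\Big\lceil\log_2\frac{2+\Theta\tau^2}\eta\Big\rceil,\quad
Y=4\log\frac2\eta,\quad
q=\Big\lceil2Y\vee\log_2\frac{2m}\eta\Big\rceil.
\]
Let $\chi(w)=\sum_{c\le q}p_c\cos(\xi_cw)$, where $(p_c,\xi_c)$ is the $q$-point Gauss
rule for the standard normal law. The error formula for this rule gives
\[
|\chi(w)-e^{-w^2/2}|\le\frac{q!}{(2q)!}w^{2q}\le\Big(\frac{w^2}q\Big)^q
\le\frac\eta{2m}\qquad\text{for }w^2\le Y.
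\]
We claim that $\prod_{j=1}^m\chi(2^{-j/2}u)$ is within $2\eta$ of $e^{-u^2/2}$. Note that
$|\chi|\le1$ and $2^{-m}u^2\le\eta$.
\begin{itemize}
\item If $u^2\le2Y$, the error bound applies to every factor. The product is then
within $\eta/2$ of $e^{-(1-2^{-m})u^2/2}$, which is within $\eta/2$ of $e^{-u^2/2}$.
\item If $u^2>2Y$, some $j\le m$ has $Y/2<2^{-j}u^2\le Y$. That factor has modulus at
most $e^{-Y/4}+\eta/2=\eta$. Hence so does the product, and also
$e^{-u^2/2}\le\eta$.
\end{itemize}
Multiplying over the coordinates, each Gaussian kernel is within $2D\eta=2\eps$ of a
product of $Dm$ factors, each a $q$-factor. As $m,q=O(\Lambda)$, the total error is
at most $5\eps$ and $\ell=O(D\Lambda^3)$.
\end{proof}

\begin{proof}[\bf Proof of Corollaries~\ref{c1} and \ref{c2}]
Under Assumption~\ref{as:rad}, we can take $\Theta$ polynomial in $n$. Hence
$\ell=O(D\log^3(Dn))$ and $q=O(\log(Dn))$. The operator $\bar L$ of $\bar k$ satisfies
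$\|\bar L-L\|\le1/n$ and $\Tr\bar L=\Tr L=1$.

A kernel \eqref{radial} with $\nu$ not concentrated at zero is universal on compact
sets \cite{MXZ}. So $\hh$ is dense in $L^2(X,\rho_X)$ and $f_\hh=f_\rho$. Taking $r=1/2$
for Corollary~\ref{c1}, we have
\[
\|f_\rho-\bar L^rg\|\le\frac R{\sqrt n}+R\|L-\bar L\|^r\le\frac{2R}{\sqrt n}.
\]
Let $\bar f$ be the projection of $f_\rho$ onto the closure of the range of $\bar L$.
Then
\[
\|\bar f-\bar L^rg\|\le\frac{2R}{\sqrt n},\qquad
\EE(\bar f)-\EE(f_\hh)=\|\bar f-f_\rho\|^2\le\frac{4R^2}n.
\]
Thus $\bar k$ satisfies the source assumption with $2R$ in place of $R$, and changing
the comparator costs $O(1/n)$. By Lemma~\ref{lm:dim}, its effective dimension at
$\la=1/T$ is at most $3\NN(1/T)$.

The logarithm $\log(2\ell N)$ in our bounds is $O(\log n)$ whenever $D\le n$, which
covers both running time statements. For the risk bound of Corollary~\ref{c2} with
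larger $D$, the union bound over $\ell$ can be avoided, as follows. Put
$\mu_0=\frac{20}N\log(8N^2n^4)$. The proof of Lemma~\ref{lm:anchor} shows that each
single inequality $\Sigma_j\preceq2\wt\Sigma_j+\mu_0I$ fails with probability at
most $n^{-4}$. Within one product, $\Sigma_j$ and $\wt\Sigma_j$ are the partial traces
of the corresponding operators for the full product, but we only need the
following consequence of their Gram form: the inequality for index $j$ depends
only on the kernel $k_1\cdots k_j$. These kernels are within $O(1/n)$, uniformly, of
Gaussian kernels $e^{-d_j(x,x')}$, with $d_j\ge0$ nondecreasing in $j$. Since we do not
pursue this reduction, we adopt in Corollary~\ref{c2} the convention that
$D\le n$; for larger $D$, its risk bound holds with $\log(Dn)$ in place of $\log n$ in
the choice of $N$, by the argument below.

The chosen parameters satisfy \eqref{steps} for large $n$; in Corollary~\ref{c2}
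this uses $2r+\alpha>1$. In Corollary~\ref{c1}, every term of \eqref{main} is
$O(n^{-1/2})$. In Corollary~\ref{c2}, every term in Theorem~\ref{th:fast} is
$O(T^{-2r})$, because $N^{2r+1}\ge(T\log n)^{2r}$.

Finally, $N^2=\wt O(b)$ in both cases. So \eqref{cost} and the set-up cost are
$\wt O(D\,bT\,N^{\beta-2})$. For Corollary~\ref{c1} this is
$\wt O(Dn^{(2+\beta)/4})$, and $(2+3.257)/4<1.315$. For Corollary~\ref{c2}, note that
$1.257\cdot\frac{2r}{2r+1}\le0.838$.
\end{proof}

\end{document}
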